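# Common Points of Differentiability of Supporting Elements and of Higher Derivatives: the Critical Hausdorff Dimension

Claude

*Autonomous unpublished manuscript*

We consider sets $E\subset\mathbb R^n$ such that every map $u:\mathbb R^n\to\mathbb R^m$ with a Lipschitz derivative of order $d-1$ is $d$ times differentiable at some point of $E$. We prove that the infimum of their Hausdorff dimensions is $n-r$, where $r$ is the largest dimension of a subspace of $\mathbb C^n$ on which $m$ generic forms of degree $d$ vanish. For the simultaneous differentiability of supporting elements of $m\ge2$ strongly convex sets, the corresponding infimum is $\min\{n-1,\lceil mn/(m+2)\rceil\}$. The proof also gives the conjectured lower bound for the dimension of measures annihilated by a linear differential operator with constant coefficients, and shows that Lipschitz semialgebraic functions are locally differences of convex functions.

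Keywords: Supporting function, strongly convex set, universal differentiability set, Hausdorff dimension, difference of convex functions.

2020 Mathematics Subject Classification: Primary: 26B05, 52A20; secondary: 28A78, 35E20, 32B20.

## 1. Introduction and main notations

Let $(p,x)$ be the inner product and $|x|$ the Euclidean norm. For tensors we use the Hilbert–Schmidt product. We write $\mathcal B_t(x)$ for a closed ball, $\mathcal B_t=\mathcal B_t(0)$, $\varrho_Y$ for the distance to a set $Y$, $\dim E$ for Hausdorff dimension and $\mathcal H^\alpha_\infty$ for Hausdorff content. The letters $c,C$ denote positive constants.

A convex compact set $\mathcal M\subset\mathbb R^n$ has the *supporting function* $s(p,\mathcal M)=\max_{x\in\mathcal M}(p,x)$. A maximizer $\mathcal M(p)$ is called a *supporting element*.

**Proposition 1.1.** ([8]) *A convex compact set $\mathcal M$ is an intersection of closed balls of radius $R$ if and only if $|\mathcal M(p)-\mathcal M(q)|\le R|p-q|$ for all unit vectors $p,q$.*

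Such sets are called *strongly convex*. Balashov and Biglov [3] study this Lipschitz condition at one fixed vector $p$. They stress that it holds, with a constant depending on $p$, for almost all $p$, and apply it to problems in which two sets are examined along the same direction.

For strongly convex sets the next degree of regularity is the differentiability of $p\mapsto\mathcal M(p)$, that is, the existence of radii of curvature. By Rademacher's theorem this is also typical, simultaneously for any finite number of sets. We ask how thin a fixed set of directions can be if it contains a common point of differentiability for every $m$ strongly convex sets.

For first derivatives this question goes back to Preiss [14], who found null sets in the plane containing a point of differentiability of every Lipschitz function. Such sets can be compact and of dimension one [7]. For maps, Preiss and Speight proved the following.

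**Proposition 1.2.** ([15]) *If $m<n$ and $\gamma>0$, then some set in $\mathbb R^n$ of dimension at most $m+\gamma$ contains a point of differentiability of every Lipschitz map $\mathbb R^n\to\mathbb R^m$.*

This does not apply to gradients, which have $n$ components. The answer for higher derivatives depends on their symmetry.

Fix $n,m,d\ge1$. Let $C^{d-1,1}$ be the class of maps $u:\mathbb R^n\to\mathbb R^m$ for which $D^{d-1}u$ is Lipschitz. Let $\mathcal V$ be the space of symmetric $d$-linear maps from $\mathbb R^n$ to $\mathbb R^m$. For $L\in\mathcal V$ put $P_L(\xi)=L(\xi,\dots,\xi)$, so that $(L,D^du)=\sum_iP_{L,i}(\partial)u_i$.

**Definition 1.3.** Let $r(L)$ be the largest dimension of a linear subspace of $\mathbb R^n$ on which $P_L$ vanishes. Let $r(n,m,d)$ be the largest $k$ for which $\{L:r(L)\ge k\}$ has an interior point.

Clearly $r(n,m,1)=\max\{n-m,0\}$. For $d\ge2$, as explained in Section 7, $r(n,m,d)$ is the largest $k\ge1$ with

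$$k(n-k)\ge m\binom{d+k-1}{d},\qquad 2k\le n-m+1,\tag{1}$$

and is zero if there is no such $k$.

**Theorem 1.4.** *Let $r=r(n,m,d)$.*

(1) *For every $\gamma>0$ there is a $G_\delta$ set $E\subset\mathbb R^n$ with $\dim E\le n-r+\gamma$ such that, for every $u\in C^{d-1,1}$, the points of $E$ at which $D^{d-1}u$ is differentiable are dense in $\mathbb R^n$.*

(2) *If $E\subset\mathbb R^n$ and $\dim E<n-r$, then some $u\in C^{d-1,1}$ has no Taylor expansion of order $d$ at any point of $E$. In particular, $D^{d-1}u$ is differentiable at no point of $E$.*

**Corollary 1.5.** *Let $n,m\ge2$. Consider the sets $E$ of unit vectors such that the supporting elements of any $m$ strongly convex sets in $\mathbb R^n$ have a common point of differentiability in $E$. The infimum of their dimensions is*

$$\min\Big\{n-1,\ \Big\lceil\frac{mn}{m+2}\Big\rceil\Big\}.$$

We do not decide whether the infimum is attained in general.

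Part (1) is proved by adapting the method of [15], which builds on [10]. Most of the work goes into part (2). It uses a duality between non-differentiability and measures satisfying differential equations, an idea known for first derivatives from [1, 6]. The dimension bound needed here, Corollary 3.5, was conjectured in [2], where a bound that is weaker in general was proved; see also [16]. We derive it from a Fourier estimate for nonnegative functions, Theorem 2.1. To keep the derivatives bounded during the construction, we represent the distance to a semialgebraic cone as a difference of supporting functions (Section 4).

## 2. Nonnegative functions with spectrum near an algebraic cone

Let $Z\subset\mathbb R^n$ be the set of common zeros of finitely many real homogeneous polynomials of positive degree, and put $Z_a=Z+\mathcal B_a$. The *spectrum* of $f$ is the support of its Fourier transform $\hat f$. For $R\ge1$ let $M(R)$ be the supremum of $\|f\|_2/\|f\|_1$ over nonzero integrable $f\ge0$ with spectrum in $Z_1\cap\mathcal B_R$. Trivially $M(R)\le CR^{n/2}$.

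**Theorem 2.1.** *If $Z$ contains no linear subspace of dimension greater than $r$, then $M(R)\le C_\sigma R^\sigma$ for every $\sigma>r/2$.*

Fix an even function $w$ with integral one, with spectrum in $\mathcal B_1$, and comparable to $(1+|x|)^{-n-1}$. It is obtained by convolving this power with a nonnegative Schwartz function with spectrum in $\mathcal B_1$. Put $w_t=t^{-n}w(\cdot/t)$. Then

$$w_s*w_t\le Cw_t\quad(s\le t),\qquad w_t(x+y)\le Cw_t(x)\quad(|y|\le2t).\tag{2}$$

Let $\mathbf 1_t$ be the uniform probability density on $\mathcal B_t$. Suppose that $0\le f\in L^2$ has spectrum in $Z_{1/t}\cap\mathcal B_{R/t}$. Then $f\,w_t(\cdot-x)$ has spectrum in $Z_{2/t}\cap\mathcal B_{2R/t}$, and the rescaled definition of $M(R)$ gives

$$(f^2*\mathbf 1_t)^{1/2}\le CM(R)\,f*w_t.\tag{3}$$

For a finite signed measure put $[\mu]_\sigma=\sup_{0<t\le1}t^\sigma\||\mu|*w_t\|_2$. Since $\hat w\ge1/2$ near zero,

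$$\|\hat\mu\|_{L^2(\mathcal B_R)}\le CR^\sigma[\mu]_\sigma\qquad(R\ge1).\tag{4}$$

**Lemma 2.2.** *Suppose that the conclusion of Theorem 2.1 holds for $Z$, and let $\sigma>r/2$. There are $\eta,C>0$ such that every finite measure $\mu\ge0$ satisfies*

$$[\mu]_\sigma\le C\|\mu\|+C\sup_{R\ge1}R^{-\sigma}\|\hat\mu\|_{L^2(\mathcal B_R\setminus Z_{\eta R})}.$$

**Proof.** Let $t\le1$ and $\eta<1$. Write $f=\mu*w_{\eta t}=f_0+f_1$, where $\hat f_0$ is the restriction of $\hat f$ to $Z_{1/t}$. Both summands are real. Reproducing $f_1$ by a Schwartz kernel gives $|f_1|\le C_\eta|f_1|*w_t$. Hence $g=f_0+C_\eta|f_1|*w_t\ge f\ge0$, and $g$ has spectrum in $Z_{1/t}\cap\mathcal B_{1/(\eta t)}$. By (3),

$$\|f\|_2\le\|g\|_2\le CM(1/\eta)\|\mu*w_t\|_2+C'_\eta\|f_1\|_2 .$$

Choose $\eta$ with $CM(1/\eta)\le\eta^{-\sigma}/2$. Let $a(t)=t^\sigma\|\mu*w_t\|_2$ and let $S$ be the supremum in the statement. Then $a(\eta t)\le a(t)/2+CS$, while $a(t)\le C\|\mu\|$ for $\eta\le t\le1$. Iteration proves the lemma. □

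**Proof of Theorem 2.1.** We use induction on $n$. The cases $n=1$ and $Z=\mathbb R^n$ are trivial. So let $Z\subset\{P=0\}$, where $P\ne0$ has degree $l$. Fix $r/2<\sigma'<\sigma$.

*Step 1. Integration along a line.* For a unit vector $e$, let $X_eF$ be the function on $e^\perp$ obtained by integrating $F$ along $e$. If $F\ge0$ has spectrum in $Z_2\cap\mathcal B_R$, then $X_eF$ has spectrum in $Z_2\cap e^\perp\cap\mathcal B_R$. For each $\eta>0$ the set

$$\{\xi\in Z_2\cap e^\perp:\ \varrho_{Z\cap e^\perp}(\xi)\ge\eta|\xi|\}$$

is bounded, since a limit direction would belong to $Z\cap e^\perp$. The induction hypothesis for $Z\cap e^\perp$, Lemma 2.2 and (4) therefore give

$$\|X_eF\|_2\le C_eR^{\sigma'}\|F\|_1.\tag{5}$$

*Step 2. A gain on one scale.* Let $f,g\ge0$ be integrable, and let $f$ have spectrum in $Z_1$. Put

$$h_t=(g*w_t)^{1/2},\qquad I(t)=\int(f*w_t)\,h_t .$$

Let $t\le1$ and $\rho\le1/2$. Suppose that

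$$h_{\rho t}(x+ye)\le Ch_{\rho t}(x)\qquad(x\in\mathbb R^n,\ |y|\le2t),\tag{6}$$

where $C$ depends only on $n$. We claim that $I(\rho t)\le C_e\rho^{-\sigma'}I(t)$.

By rescaling we may take $t=1$. Let $Q_z$ be the cylinder with center $z$, axis parallel to $e$, radius $1$ and height $2$. Apply (5) to $F=w(\cdot-z)(f*w_\rho)$. By (6), the Cauchy–Schwarz inequality and (2),

$$\int_{Q_z}(f*w_\rho)h_\rho\le C\|X_eF\|_2\|h_\rho\|_{L^2(Q_z)}\le C_e\rho^{-\sigma'}(f*w)(z)\,h_1(z).$$

Integration in $z$ proves the claim.

Choose $\rho_e\le1/2$ with $C_e\rho_e^{-\sigma'}\le\rho_e^{-\sigma}/2$. Then choose a finite set $\mathcal E$ of unit vectors such that the balls $\mathcal B_{\rho_e}(e)$, $e\in\mathcal E$, cover the unit sphere.

*Step 3. Flat pieces of $Z_1$.* We compare the derivatives of $P$, as in Hörmander's localization at infinity [9]. Put $a_i(\xi)=\max_{|\alpha|=i}|\partial^\alpha P(\xi)|$, and let $1=\lambda_1<\dots<\lambda_l$. The *index* of $\xi\in Z_1$ is the least $j\ge1$ maximizing $\lambda_ja_j(\xi)$. Taylor's formula gives $a_0\le C\max_{i\ge1}a_i$ on $Z_1$. Thus at a point of index $j$,

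$$a_j>0,\qquad a_{j-1}\le C\lambda_ja_j,\qquad a_i\le(\lambda_j/\lambda_{j+1})a_j\quad(i>j).$$

Cut the set of points of index $j$ into pieces $\theta$ by a grid of cubes of side $R_j$. Fix $\xi\in\theta$, and choose $|\alpha|=j-1$ with $|\nabla\partial^\alpha P(\xi)|\ge a_j(\xi)$. If $\lambda_{j+1}$ is large enough in terms of $\lambda_j$ and $R_j$, Taylor's formula gives, for all $\xi'\in\theta$,

$$a_j(\xi')\le2a_j(\xi),\qquad|(\nabla\partial^\alpha P(\xi),\xi'-\xi)|\le a_{j-1}(\xi')+a_{j-1}(\xi)+a_j(\xi).$$

For $j=l$ no condition is needed. So for some unit vector $e_\theta$, the piece $\theta$ lies in the slab $|(e_\theta,\xi'-\xi)|\le K_j$, where $K_j=C\lambda_j\ge1$ does not depend on $R_j$. The parameters will be chosen in the order $\lambda_1,R_1,\lambda_2,R_2,\dots$

*Step 4. Induction on scales.* Let $f\ge0$ have spectrum in $Z_1\cap\mathcal B_R$, and let $\hat f_\theta$ be the restriction of $\hat f$ to $\theta$. Reproducing $f_\theta$ by a one-dimensional kernel along $e_\theta$ gives

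$$|f_\theta|^2\le Cg_\theta,\qquad g_\theta(x)=\int_{\mathbb R}|f_\theta(x+ye_\theta)|^2\frac{K_j\,dy}{1+K_j^2y^2}.$$

Assign to each piece a vector $e\in\mathcal E$ with $|e-e_\theta|\le\rho_e$. For a fixed pair $(j,e)$, let $f_{j,e}$ and $g$ be the sums of the corresponding $f_\theta$ and $g_\theta$. Then $\|g\|_1\le C\|f\|_2^2$.

We have $g_\theta(x+ye_\theta)\le Cg_\theta(x)$ for $|y|\le2/K_j$. Together with (2), this gives (6) with $\rho=\rho_e$ for all $t\le1/K_j$. Applying Step 2 $k$ times, we obtain for $t=\rho_e^k/K_j$

$$I(t)\le2^{-k}t^{-\sigma}I(1/K_j)\le C2^{-k}K_j^{n/2}t^{-\sigma}\|f\|_1\|f\|_2.$$

Given $\varepsilon>0$, fix $k\ge1$ with $C2^{-k}K_j^{n/2}\le\varepsilon$ and call the resulting scale $t_{j,e}$. Now fix $R_j\ge\max_e1/t_{j,e}$.

Let $t=t_{j,e}$. Then $(f_\theta\bar f_{\theta'})*w_t=0$ unless the cubes of $\theta$ and $\theta'$ are within distance $R_j$. Hence $|f_{j,e}|^2*w_t\le Cg*w_t$. If $Rt\ge1$, then (3) gives

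$$\Big|\int f\,\bar f_{j,e}\Big|\le\int(f^2*\mathbf 1_t)^{1/2}(|f_{j,e}|^2*\mathbf 1_t)^{1/2}\le CM(Rt)I(t).$$

Summing over $(j,e)$, we find for all large $R$

$$R^{-\sigma}M(R)\le C\varepsilon\sum_{j,e}(Rt_{j,e})^{-\sigma}M(Rt_{j,e}).$$

The constant $C$ and the number $l|\mathcal E|$ of terms do not depend on $\varepsilon$. Take $C\varepsilon l|\mathcal E|\le1$. Since all $t_{j,e}\le1/2$, the function $R^{-\sigma}M(R)$ is bounded. □

**Corollary 2.3.** *Let $L\in\mathcal V$ and $\sigma>r(L)/2$. Let $\Omega$ be open and $0\le\chi\in C_c^\infty(\Omega)$. There is $C$ such that $[\chi\mu]_\sigma\le C\|\mu\|$ for all finite measures $\mu\ge0$ satisfying $P_L(\partial)\mu=0$ in $\Omega$.*

**Proof.** This is trivial for $\sigma\ge n/2$. So we may assume it for $\sigma+1$ and all cutoffs. We have $P_L(\partial)(\chi\mu)=\sum_{|\alpha|<d}\partial^\alpha(\chi_\alpha\mu)$, where all $|\chi_\alpha|$ are bounded by another cutoff. Let $Z=\{P_L=0\}$. On $\mathcal B_R\setminus Z_{\eta R}$ we have $|P_L|\ge cR^d$. By (4), the $L^2$ norm of $\widehat{\chi\mu}$ on this set is at most $CR^{-1}R^{\sigma+1}\|\mu\|$. Apply Lemma 2.2. □

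## 3. Prescribing the highest derivative near a small set

In this section $r$ is any integer with $0\le r<n$, and

$$\Sigma=\{L\in\mathcal V:\ r(L)>r\}.$$

This is a closed semialgebraic cone.

**Definition 3.1.** Divide $[0,1]^n$ into closed cubes of side $1/b$, where $b$ is an integer. Those contained in $[\theta,1-\theta]^n$ are called *inner*. A probability measure on $[0,1]^n$ is *$(\beta,\theta,b)$-concentrated* if some union of at most $b^\beta$ inner cubes has measure at least $\theta$. A measure is concentrated on another cube $Q$ if its normalized and rescaled restriction to $Q$ is concentrated.

For fixed parameters the concentrated measures form a weak* compact set.

**Lemma 3.2.** *For $0<\alpha<\beta$ there is $\theta>0$ such that, for all sufficiently large $b$ and all $\varepsilon>0$, there is $\eta>0$ with the following property. Let $\mu$ be a probability measure, $F$ a Borel set with $\mathcal H^\alpha_\infty(F)<\eta$, and $L$ a Borel map into the unit ball of $\mathcal V$. Then there are finitely many disjoint half-open cubes $Q$ meeting $F$, with sides $\ell(Q)\le\varepsilon$, such that:*

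(1) *$\mu(F\setminus\bigcup Q)<\varepsilon$, and $\mu$ is $(\beta,\theta,b)$-concentrated on each $Q$;*

(2) *$|\int_Q(L-L_Q,G)\,d\mu|\le\varepsilon\mu(Q)$ whenever $|G|\le1$ and $\operatorname{Lip}G\le1/\ell(Q)$, where $L_Q$ is the $\mu$-mean of $L$ on $Q$.*

**Proof.** Put $\gamma=(1-\alpha/\beta)/4$. Choose $\theta\le\gamma/2$ so that, for large $b$, the proportion of non-inner cubes is at most $\gamma/2$. In a translated $b$-adic grid, let $Q_j(x)$ be the cube of side $b^{-j}$ containing $x$. Call step $j$ *heavy* if $\mu(Q_{j+1}(x))\ge b^{-\beta}\mu(Q_j(x))$, and *inner* if $Q_{j+1}(x)$ is an inner child of $Q_j(x)$.

We take $J_0$ large and then $\eta$ small, independently of $\mu,F,L$. Each of the following statements then holds outside a set of measure less than $\varepsilon/5$.

(a) For every $J\ge J_0$, at most $\gamma J$ of the first $J$ steps are not inner. Indeed, for a uniformly random translation, the positions of the successive children containing $x$ are independent and uniform. The law of large numbers and Fubini's theorem supply a suitable translation, which we fix.

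(b) For every $J\ge J_0$, at most $\gamma J$ of the first $J$ steps are heavy, inner, and start from a non-concentrated cube. A cube has at most $b^\beta$ heavy children, so the conditional probability of such a step is less than $\theta$. Azuma's inequality applies.

(c) If $x\in F$, then for some $J\ge J_0$ at least $4\gamma J$ of the first $J$ steps are heavy. Cover $F$ by grid cubes with $\sum\ell(Q)^\alpha\le C_b\eta$, and discard those with $\mu(Q)<\ell(Q)^\alpha$. For the remaining points, $\mu(Q_J(x))\ge b^{-\alpha J}$ for some $J\ge J_0$. This allows at most $\alpha J/\beta$ steps that are not heavy.

(d) At most $\gamma J_0$ of the cubes $Q_j(x)$ are unstable, in the following sense. Fix $k$ with $4\sqrt n\,b^{-k}\le\varepsilon$, and let $L_j(x)=L_{Q_j(x)}$. A cube $Q$ of generation $j$ is *stable* if $\int_Q|L_{j+k}-L_j|^2d\mu\le\varepsilon^2\mu(Q)/4$. Since $\sum_j\int|L_{j+k}-L_j|^2d\mu\le k$, the statement follows from Markov's inequality.

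Every remaining point of $F$ lies in at least $\gamma J_0$ stable concentrated cubes. For large $J_0$ one of them has side at most $\varepsilon$. Take the maximal such cubes, and then a finite subfamily satisfying (1). Stability implies (2), as we see by replacing $G$ with its means on the cubes of generation $j+k$. □

For a probability measure $\mu$ on $[0,1]^n$, let $\mathcal K(\mu)$ be the closure of

$$\Big\{\int D^d\phi\,d\mu:\ \phi\in C_c^\infty((0,1)^n,\mathbb R^m),\ |D^d\phi|\le1\Big\}.$$

It is a symmetric convex compact subset of $\mathcal V$.

**Lemma 3.3.** *Let $0<\beta<n-r$, $\theta>0$ and $L\notin\Sigma$. There is $c>0$ such that $s(L,\mathcal K(\mu))\ge c$ for all sufficiently large $b$ and all $(\beta,\theta,b)$-concentrated $\mu$.*

**Proof.** Take $\beta<\alpha'<\beta'<n-r$, and let $\theta'$ be given by Lemma 3.2 for $\alpha',\beta'$. Let $\chi$ be a cutoff in $(0,1)^n$ equal to one on $[\theta',1-\theta']^n$. By the Cauchy–Schwarz inequality, a $(\beta',\theta',b')$-concentrated measure $\nu$ satisfies

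$$\|(\chi\nu)*w_{1/b'}\|_2\ge c\,\theta'(b')^{(n-\beta')/2}.$$

Since $n-\beta'>r$, Corollary 2.3 lets us fix a large $b'$ for which no such $\nu$ solves $P_L(\partial)\nu=0$ in $(0,1)^n$. The lower semicontinuous function $s(L,\mathcal K(\nu))$ is then positive on the compact set of these measures. So it is at least some $c'>0$ there.

Let $F$ be the union of cubes on which $\mu$ is concentrated. Then $\mathcal H^{\alpha'}_\infty(F)\le Cb^{\beta-\alpha'}$. For large $b$, Lemma 3.2 gives disjoint cubes inside $(0,1)^n$, of total measure at least $\theta/2$, on which $\mu$ is $(\beta',\theta',b')$-concentrated. Adding rescaled test functions supported in these cubes, we get $s(L,\mathcal K(\mu))\ge c'\theta/2$. □

**Theorem 3.4.** *Let $\dim E<n-r$. Let $\mathcal C\subset\mathcal V$ be a convex compact set that meets $T^\perp$ for every linear subspace $T\subset\Sigma$. Let $\Omega$ be open, $\omega:\Omega\to(0,\infty)$ continuous, and $0<\varepsilon<1$. Then there is $v\in C^{d-1,1}$, vanishing outside $\Omega$, such that:*

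(1) *$|D^jv|\le\omega$ in $\Omega$ for $j<d$, and $|D^dv|\le\max_{B\in\mathcal C}|B|+3$ almost everywhere;*

(2) *on some open set $U$ with $E\cap\Omega\subset U\subset\Omega$, the map $v$ is smooth and $D^dv\in\mathcal C+\mathcal B_\varepsilon$.*

**Proof.** Put $\mathcal C_i=\mathcal C+\mathcal B_{i\varepsilon/4}$. Fix $\dim E<\alpha<\beta<n-r$ and the corresponding $\theta$ from Lemma 3.2.

*Step 1.* For all large $b$, every $(\beta,\theta,b)$-concentrated $\mu$ has the property that $\mathcal K(\mu)$ meets the interior of $b^{-1}\mathcal C_1$.

Otherwise there are counterexamples $\mu_b$, with $b\to\infty$, for which $\mathcal K(\mu_b)$ converges to a symmetric convex set $\mathcal K$. By Lemma 3.3, $\mathcal K^\perp\subset\Sigma$. Hence some $B\in\mathcal C$ lies in the span of $\mathcal K$, and $\tau B\in\mathcal K$ for some $\tau>0$. Choose $B_b\in\mathcal K(\mu_b)$ tending to $\tau B$. For large $b$ the point $B_b/(\tau b)$ lies both in $\mathcal K(\mu_b)$ and in the interior of $b^{-1}\mathcal C_1$, a contradiction.

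Fix such a $b$. By compactness there is a finite family of test functions $\phi$, with $|D^d\phi|\le1$, such that every concentrated $\mu$ satisfies $\int D^d\phi\,d\mu\in b^{-1}\mathcal C_1$ for one of them.

*Step 2.* Let $\delta>0$. Call $v$ *admissible* if $|D^dv|\le1$ and $|D^jv|\le\delta$ for $j<d$. Apply Lemma 3.2 with a small $\varepsilon_1$ in place of $\varepsilon$, and choose an open set $U\supset E$ with $\mathcal H^\alpha_\infty(U)<\eta$. We claim that for every compact $F\subset U$, some smooth admissible $v$ has $D^dv\in b^{-1}\mathcal C_2$ on $F$.

If not, separation in $C(F,\mathcal V)$ gives a probability measure $\mu$ on $F$ and a Borel map $L$ with $|L|\le1$ such that

$$\int(L,B-D^dv)\,d\mu\ge\frac{\varepsilon}{4b}\tag{7}$$

for all smooth admissible $v$ and all continuous $B:F\to b^{-1}\mathcal C_1$. By approximation, (7) also holds for Borel $B$.

On each cube $Q$ from Lemma 3.2, let $v$ be the rescaled test function from Step 1, and let $B$ be the $\mu$-mean of $D^dv$ on $Q$. Elsewhere let $v=0$ and let $B$ be a fixed point of $b^{-1}\mathcal C_1$. Since $B-D^dv$ has mean zero on each $Q$, the integral in (7) is at most $C\varepsilon_1$. Also $|D^jv|\le C\varepsilon_1$ for $j<d$. The constant does not depend on $\varepsilon_1$, so a small $\varepsilon_1$ gives a contradiction.

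Let $F$ exhaust $U$ and pass to a weak* limit. We obtain an admissible $v\in C^{d-1,1}$ with $D^dv\in b^{-1}\mathcal C_2$ almost everywhere in $U$.

*Step 3.* Take a locally finite smooth partition of unity $\chi_i$ on $\Omega$, with compact supports. Put $v=\sum\chi_iv_i$, where $v_i$ comes from Step 2 with a sufficiently small $\delta_i$. Then $D^dv$ is as close to $\sum\chi_iD^dv_i$ as we wish, and the lower derivatives are bounded by any prescribed positive continuous function. By convexity, $D^dv\in b^{-1}\mathcal C_3$ almost everywhere on an open set $U_1$ with $E\cap\Omega\subset U_1\subset\Omega$.

In the same way, replace $v$ on $U_1$ by a partition-of-unity combination of its sufficiently fine mollifications. Now $v$ is smooth on $U_1$, $D^dv\in b^{-1}\mathcal C_4$ there, and $|D^dv|\le2$. In both operations we keep the lower derivatives of the change below the squared distance to the boundary. Extension of the change by zero then preserves the class $C^{d-1,1}$.

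Repeat this with $U_1$ in place of $\Omega$, and so on, $b$ times in all, and add the resulting maps. On $U_b$ the $d$-th derivative of the sum lies in $\mathcal C_4$. Almost everywhere on $U_i\setminus U_{i+1}$, where $U_0=\Omega$, it lies in $(i/b)\mathcal C_4+\mathcal B_2$. □

**Corollary 3.5.** *Let a vector-valued Radon measure $\mu$ on $\mathbb R^n$ satisfy $\sum_{|\alpha|\le d}A_\alpha\partial^\alpha\mu=0$, where the $A_\alpha$ are constant real matrices. Let $r$ be the largest dimension of a subspace on which $\xi\mapsto\sum_{|\alpha|=d}\xi^\alpha A_\alpha a$ vanishes for some vector $a\ne0$. Then $|\mu|(E)=0$ for every Borel set $E$ with $\dim E<n-r$.*

**Proof.** Write $\mu=a(x)|\mu|$, and define $L(x)$ by $(L(x),D^dv)=\sum_{|\alpha|=d}(A_\alpha a(x),\partial^\alpha v)$. These tensors lie in a compact set disjoint from $\Sigma$. Suppose that $|\mu|(E)>0$, and take $L$ in their essential range on $E$. The set

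$$\mathcal C=\{B:\ (L,B)=1,\ |B|\le1/\varrho_\Sigma(L)\}$$

meets $T^\perp$ for every subspace $T\subset\Sigma$. Choose a compact $F\subset E$ of positive measure on which $L(x)$ is sufficiently close to $L$.

Theorem 3.4 and mollification give test functions $v_j$ with uniformly bounded $D^dv_j$ and with $(L(x),D^dv_j)\ge1/2$ on $F$. Their supports shrink to $F$ and their lower derivatives tend uniformly to zero. Testing the equation with $v_j$ gives $|\mu|(F)=0$, a contradiction. □

For homogeneous operators this bound is attained by $a$ times Lebesgue measure on the orthogonal complement of an extremal subspace.

## 4. The distance function as a difference of supporting functions

We abbreviate "difference of convex functions" to *d.c.* "Subanalytic" means globally subanalytic; this class contains all semialgebraic sets and functions. When a coordinate of $\mathbb R^N$ is distinguished, we write $x=(x',y)$. We use three known facts.

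**(S1)** ([13]) A nowhere dense subanalytic set is covered by finitely many graphs of Lipschitz subanalytic functions over coordinate hyperplanes. By McShane's formula we may take these functions to be defined everywhere.

**(S2)** (Preparation theorem [11, 12].) Given a subanalytic function $g$, the space is a finite union of subanalytic sets, on each of which, apart from nowhere dense ones,

$$g=a(x')|y-\theta(x')|^qV(g_1,\dots,g_k),\qquad g_i=a_i(x')|y-\theta(x')|^{q_i}.$$

Here $a,a_i,\theta$ are subanalytic, the exponents are rational, the $g_i$ are bounded, and $V$ is analytic and nonvanishing near the closure of the range of $(g_i)$. In particular, a bounded $g$ is on each piece an analytic function of bounded monomials of this form.

**(S3)** ([17]) A continuous function on an open ball that at each point agrees with one of finitely many d.c. functions is d.c.

Applying (S2) in each variable, we find a nonempty closed nowhere dense subanalytic set $Y$ outside which $g$ is $C^1$ and $\varrho_Y|\nabla g|\le C|g|$. We call $\rho=\varrho_Y$ a *gauge* for $g$. Enlarging $Y$ preserves this property. If $g$ is bounded, then $\rho g$ is Lipschitz. If $g>0$, then $\rho\min\{1,(g/\rho)^\kappa\}$ is Lipschitz for every $\kappa>0$.

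**Theorem 4.1.** *Every Lipschitz subanalytic function $f:\mathbb R^N\to\mathbb R$ is d.c. on every ball.*

**Proof.** For $N=1$ the derivative is bounded and piecewise monotone. We proceed by induction.

Fix an ultrafilter $\mathfrak p$ on a ball. Below, relations between functions are understood to hold on a set from $\mathfrak p$, limits are taken along $\mathfrak p$, and $a\lesssim b$ means $a\le Cb$. Let $\mathcal D$ be the class of functions equal, in this sense, to a difference of Lipschitz convex functions. It suffices to prove that $f\in\mathcal D$ for every $\mathfrak p$. Indeed, the ball is then covered by finitely many sets on which $f$ agrees with a d.c. function, and (S3) applies.

For positive $z\in\mathcal D$, let $\mathcal O_z$ consist of the bounded $g$ with $zg\in\mathcal D$. We need two rules.

(i) If $g_1,\dots,g_k\in\mathcal O_z$ and $V$ is d.c., for instance smooth, near the limit of $g=(g_i)$, then $V(g)\in\mathcal O_z$. Indeed, a convex function locally has the form $s((g,1),K)$ with $K$ compact, and $z\,s((g,1),K)=s((zg,z),K)$. A Lipschitz convex function of d.c. functions is d.c.

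(ii) If $z,\rho\in\mathcal D$ and $0<z\lesssim\rho$, then $z/\rho\in\mathcal O_\rho\subset\mathcal O_z$. For the inclusion, apply (i) in $\mathcal O_\rho$ to the product $g\cdot z/\rho$.

If $\mathfrak p$ contains a nowhere dense subanalytic set, then by (S1) it contains a Lipschitz graph, and the induction hypothesis applies to $f$ on this graph. Assume that this is not the case.

A *height* is a function $|y-\theta_0(x')|$, where $y$ is any coordinate and $\theta_0$ is Lipschitz and subanalytic. Heights are positive and belong to $\mathcal D$. By (S1), for every nonempty nowhere dense subanalytic $Y$ there is a height $z\lesssim\varrho_Y$. When a height is chosen, we assume by symmetry that it equals $y-\theta_0(x')$, and put $\bar x=(x',\theta_0(x'))$. By induction $f(\bar x)\in\mathcal D$. So we must show, for some height $z$, that the bounded function

$$\Phi=\frac{f(x)-f(\bar x)}{z}$$

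belongs to $\mathcal O_z$.

*Case 1. Some height $z$ satisfies $z\lesssim z'$ for all heights $z'$.* Then $z\lesssim\rho$ for every gauge $\rho$. A bounded subanalytic function of $x'$ has a gauge $\rho(x')$, so it lies in $\mathcal O_\rho\subset\mathcal O_z$ by induction.

Prepare $\Phi$ by (S2), and put $\delta=\theta_0-\theta$. Then $y-\theta=z+\delta$, and $z\lesssim|z+\delta|$ because the graph of $\theta$ is nowhere dense. Either $\delta/z$ is bounded and $1+\delta/z$ has a nonzero limit, or $z/\delta\to0$. In both cases $\Phi$ is a smooth function of bounded monomials $a(x')z^q$. By (i), after taking roots, it remains to treat a bounded monomial

$$g=(z/h)^q,\qquad h=h(x')>0,\quad0<|q|<1.$$

Let $\rho(x')$ be a gauge for $h$.

Suppose that $q>0$. The function $h_1=\min\{h,\rho\}$ is Lipschitz, so $h_1\in\mathcal D$, and $z\lesssim h_1$. By (i), $z(z/h_1)^q=h_1|z/h_1|^{1+q}\in\mathcal D$. The remaining factor $(h_1/h)^q$ is a bounded function of $x'$. Hence $g\in\mathcal O_z$.

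Suppose that $q=-\kappa<0$. After multiplying $h$ and $\rho$ by constants we have $h\le z\le\rho$. Fix an integer $k>1/\kappa$. Then $t=z/\rho$ and $v=\min\{1,(h/\rho)^{1/k}\}$ belong to $\mathcal O_\rho$, and $zg=\rho\,t^{1-\kappa}v^{k\kappa}$. For $v^k\le t\le1$, direct integration gives

$$t^{1-\kappa}v^{k\kappa}=\kappa v^k+\kappa(1-\kappa)\int_1^\infty\min\{t,1,\lambda|v|^k\}\,\frac{d\lambda}{\lambda^{1+\kappa}}.$$

The function $\min\{t,1,|v|^k\}$ is a difference of Lipschitz convex functions vanishing at zero. Substituting $\lambda^{1/k}v$ for $v$ multiplies their Lipschitz constants by at most $\lambda^{1/k}$. Since $1/k<\kappa$, the integral is d.c. in $(t,v)$. By (i), $zg\in\mathcal D$.

*Case 2. There is no such height.* For each coordinate $y$, prepare the bounded function $\partial_yf$, defined as zero where it does not exist. On a piece belonging to $\mathfrak p$ it equals $V(g_1,\dots,g_k)$, with bounded monomials $g_i=a_i|y-\theta|^{q_i}$. Extend the $g_i$ by zero.

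Choose one set $Y$ that, for all coordinates, contains the boundary of this piece and the graph of $\theta$, and makes $\rho=\varrho_Y$ a gauge for the $g_i$ and for $y-\theta$. Put $g_0=\rho/(y-\theta)$. Then $g_0$ is bounded, and all $\rho g_i$, $0\le i\le k$, are Lipschitz.

There is a height $z=y-\theta_0$ with $z/\rho\to0$. We use the preparation in its coordinate. By induction and (ii), $g_i(\bar x)\in\mathcal O_{\rho(\bar x)}\subset\mathcal O_z$. Also

$$\zeta=\frac z{\theta_0-\theta}=\frac z{\rho(\bar x)}\,g_0(\bar x)\in\mathcal O_z,\qquad\zeta\to0.$$

The segment $[\bar x,x]$ lies in the prepared piece, so

$$\Phi=\int_0^1V\big(g_1(\bar x)(1+\tau\zeta)^{q_1},\dots,g_k(\bar x)(1+\tau\zeta)^{q_k}\big)\,d\tau .$$

By (i), $\Phi\in\mathcal O_z$. □

From now on $r=r(n,m,d)$ and $N=\dim\mathcal V$. The cone $\Sigma$ then has empty interior.

**Lemma 4.2.** *There are a nonempty convex compact set $\Pi\subset\mathcal V$ and $c>0$ such that, for every $X\in\Pi$ and every subspace $T\subset\Sigma$, some $X'\in\Pi\cap(X+T^\perp)$ satisfies $|X'-X|\ge c$.*

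**Proof.** Apply Theorem 4.1 to $g=\varrho_\Sigma$ and take directional derivatives at zero. By homogeneity,

$$g=s(\cdot,\Pi)-s(\cdot,\Pi')$$

for some convex compact sets $\Pi,\Pi'$.

The set $\Sigma$ lies in the zero set of a nonzero polynomial. Polynomials of a fixed degree with maximum modulus one on $\mathcal B_1$ have uniformly bounded gradients on $\mathcal B_2$. Hence there is $c_0>0$ such that $\max g\ge c_0t$ on every ball of radius $t$.

Project $\Pi$ orthogonally onto $T$. An extreme point of the projection is singled out by successively maximizing some functionals $L_1,\dots,L_k\in T$. Its fiber is the corresponding face $F$ of $\Pi$. Let $F'$ be the corresponding face of $\Pi'$. Put

$$g_0=g,\qquad g_j=\lim_{t\to+0}\frac{g_{j-1}(L_j+t\,\cdot)}{t}.$$

By induction, each $g_j$ is nonnegative and Lipschitz, vanishes on $T$, and has the same lower bound on balls. It is the directional derivative of $g_{j-1}$ at $L_j$, so $g_k=s(\cdot,F)-s(\cdot,F')$. For some $|v|\le1$,

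$$c_0\le g_k(v)+g_k(-v)\le\operatorname{diam}F.$$

By Carathéodory's theorem, every fiber of $\Pi$ has diameter at least $c_0/(N+1)$. Take $c=c_0/(2N+2)$. □

We rescale so that $\Pi\subset\mathcal B_1$. Theorem 3.4 produces convex combinations of the chords from Lemma 4.2, and these can cancel. The next lemma shows that they cannot cancel forever.

**Lemma 4.3.** *There are $c_1>0$, a function $\varphi:\Pi\to[0,1]$ and convex compact sets $\mathcal C_A\subset\Pi-A$, $A\in\Pi$, with the following properties. Each $\mathcal C_A$ meets $T^\perp$ for every subspace $T\subset\Sigma$. For each $B\in\mathcal C_A$,*

$$|B|\ge c_1\quad\text{or}\quad\varphi(A+B)\ge\varphi(A)+c_1.$$

**Proof.** Put $c_2=c^2/(2N+2)$, and choose $\gamma>0$ with $\gamma\log c_2\ge-c_2/2$. Define

$$\varphi(A)=\max\{|X|^2+\gamma\log\lambda:\ X\in\Pi,\ 0<\lambda\le1,\ A\in\lambda X+(1-\lambda)\Pi\}.$$

A maximizing pair $(X,\lambda)$ has $\lambda\ge e^{-1/\gamma}$. Put

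$$\mathcal C_A=\lambda\big(\operatorname{co}\{X'\in\Pi:|X'-X|\ge c\}-X\big).$$

Only the last property needs proof. Write $B=\lambda(\sum\theta_iX_i-X)$, using a convex combination of at most $N+1$ points with $|X_i-X|\ge c$. If $|B|\le\lambda c^2/4$, then

$$\sum\theta_i(|X_i|^2-|X|^2)=\sum\theta_i|X_i-X|^2+2(X,B)/\lambda\ge c^2/2.$$

For some $i$, both $\theta_i$ and $|X_i|^2-|X|^2$ are therefore at least $c_2$. The pair $(X_i,\lambda\theta_i)$ is allowed in the definition of $\varphi(A+B)$. Hence $\varphi(A+B)\ge\varphi(A)+c_2/2$. □

## 5. Sets below the critical dimension

**Proof of Theorem 1.4 (2).** We construct families $\mathcal Q_k$ of disjoint open cubes of side at most $2^{-k}$, with decreasing unions $\Omega_k$. We also construct points $A_Q\in\Pi$ for $Q\in\mathcal Q_k$, and maps $u_k\in C^{d-1,1}$ that are smooth on $\Omega_k$.

Let $\varepsilon_k=q^k$ with a small $q=q(n,d)>0$. Let $\varrho_k$ be the distance to the complement of $\Omega_k$. Let $\delta_k$ be Whitney's regularized distance: it is smooth in $\Omega_k$, comparable to $\varrho_k$, and $|D^j\delta_k|\le C\varrho_k^{1-j}$. Define $y_k$ to be zero outside $\Omega_k$ and

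$$y_k=\big(\varepsilon_k\delta_k^d\sin\log\delta_k,\,0,\dots,0\big)\quad\text{in }\Omega_k.$$

Then $y_k\in C^{d-1,1}$ and $|D^dy_k|\le C\varepsilon_k$.

Let $\mathcal Q_0$ consist of the open unit lattice cubes, with arbitrary $A_Q\in\Pi$, and let $u_0=y_0$. Given stage $k$, apply Theorem 3.4 in each $Q\in\mathcal Q_k$ with the set $\mathcal C_{A_Q}$, the error $\varepsilon_{k+1}$ and $\omega=\varepsilon_{k+1}\varrho_k^d$. This gives a map $v_k$, smooth on an open set $U$ with $E\cap\Omega_k\subset U\subset\Omega_k$.

Write $U$ as a locally finite union of small closed dyadic cubes with disjoint interiors, on which $D^du_k$ and $D^dv_k$ oscillate by at most $\varepsilon_{k+1}$. Their interiors form $\mathcal Q_{k+1}$. For a new cube $Q'\subset Q$, put $A_{Q'}=A_Q+B$, where $B\in\mathcal C_{A_Q}$ is nearest to the value of $D^dv_k$ at the center of $Q'$. Put $u_{k+1}=u_k+v_k+y_{k+1}$. On $Q'$,

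$$|D^du_{k+1}-D^du_k-(A_{Q'}-A_Q)|\le C\varepsilon_{k+1}.\tag{8}$$

Since $\Pi$ is bounded, (8) bounds $D^du_k$ on $\Omega_k$ uniformly in $k$. The next step changes this derivative by a bounded amount on $\Omega_k$, and does not change it almost everywhere outside. So $u_k$ converges uniformly to some $u\in C^{d-1,1}$, and

$$|u-u_k|\le C\varepsilon_{k+1}\varrho_k^d.\tag{9}$$

Let $x\in E$. Suppose first that $x\notin\Omega_k$ for some $k$, and take the least such $k$. Then $x$ lies on the boundary of a cube of $\mathcal Q_k$, and $u_k-y_k$ is smooth near $x$. Let $T$ be its Taylor polynomial of order $d$ at $x$. On the segment from $x$ to the center of this cube, $\varrho_k$ is comparable to the distance $t$ from $x$. By (9), the first component of $(u-T)/t^d$ is bounded there. As $t\to0$, its upper limit is at least $c\varepsilon_k-C\varepsilon_{k+1}>0$, and its lower limit is likewise negative. So $u$ has no Taylor expansion of order $d$ at $x$.

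Suppose now that $x\in Q_k\in\mathcal Q_k$ for all $k$. The oscillation of $D^du_k$ on $Q_k$ is at most $C\varepsilon_k$. By (9), on $Q_k$ the map $u$ differs from the Taylor polynomial of $u_k$ at $x$ by at most $C\varepsilon_k\ell(Q_k)^d$. If $u$ had a Taylor expansion at $x$, comparison of the two polynomials on $Q_k$ would show that $D^du_k(x)$ converges. But $\varphi$ is bounded, so Lemma 4.3 gives $|A_{Q_{k+1}}-A_{Q_k}|\ge c_1$ infinitely often. This contradicts (8). □

## 6. Sets above the critical dimension

The use of singular doubling measures and of the quantity $\omega_t$ below is taken from [15]. The maximization procedure is that of Borwein and Preiss [4]. The new point is to parametrize the planes of differentiation by the tensors $L$.

**Proof of Theorem 1.4 (1).** By Rademacher's theorem we may assume that $r\ge1$.

*Step 1. The set $E$.* The pairs $(W,L)$, where $W$ is a subspace of dimension $r$ and $P_L|_W=0$, form a vector bundle over the Grassmannian. The image of its projection to $\mathcal V$ has interior points, so by Sard's theorem the projection is somewhere a submersion. Hence $W=W(L)$ can be chosen smoothly near a closed ball $\mathcal U\subset\mathcal V$ with center $L_0$. Let $\pi_L$ be the orthogonal projector onto $W(L)^\perp$.

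Regard $B\in\mathcal V$ as a linear map from $\mathbb R^n$ to the symmetric $(d-1)$-linear maps. By polarization, $L$ vanishes on $W(L)^d$. Therefore $B\pi_L=0$ implies $(L,B)=0$. The map $B\mapsto B\pi_L$ has constant rank, so there is a linear map $\hat L$, depending smoothly on $L$, with

$$(L,B)=(\hat L,B\pi_L)\qquad(B\in\mathcal V).\tag{10}$$

Let $\nu$ be the periodic measure on $\mathbb R$ that splits the mass of each triadic subinterval of $[0,1]$ in the proportions $p,1-2p,p$. It is doubling, and its almost everywhere local dimension tends to zero with $p$.

Fix a countable dense set $\mathcal L\subset\mathcal U$ containing $L_0$. For $L\in\mathcal L$, choose orthonormal coordinates adapted to $W(L)$. Let $\lambda_L$ be the product of Lebesgue measure on $W(L)^\perp$ and $r$ copies of $\nu$ on $W(L)$. These measures have a common doubling constant. For small $p$ they are all carried by one set of dimension at most $n-r+\gamma$. Enlarge it to a $G_\delta$ set $E$ of the same dimension.

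*Step 2. Derivatives along planes.* Let $f=D^{d-1}u$, with $\operatorname{Lip}f\le1$, and let $\Omega\ne\emptyset$ be open. For a linear map $A$ put

$$\omega_t(x,L,A)=t^{-1}\sup_{|a|,|h|\le t}|f(x+a+\pi_Lh)-f(x+a)-Ah|.$$

Then

$$|\omega_t(x,L,A)-\omega_t(x',L',A')|\le2|x-x'|/t+|\pi_L-\pi_{L'}|+|A-A'|.\tag{11}$$

Let $\mathcal Z$ be the set of triples $(x,L,A)$ with $x\in E\cap\Omega$, $L\in\mathcal U$ and $\omega_t(x,L,A)\to0$ as $t\to0$. For such triples $A=A\pi_L$ and $|A|\le\sqrt n$.

For $L\in\mathcal L$, the derivative $D_Lf$ along $W(L)^\perp$, extended by zero on $W(L)$, exists $\lambda_L$-almost everywhere. For $0<\delta\le1$ there is $\kappa(\delta)>0$ such that, whenever $A=A\pi_L$,

$$\omega_t(y,L,A)>\delta\ \Longrightarrow\ \int_{\mathcal B_{3t}(y)}|D_Lf-A|^2d\lambda_L\ge\kappa(\delta)\lambda_L(\mathcal B_{3t}(y)).\tag{12}$$

Indeed, take $a,h$ for which the error exceeds $\delta t$. It exceeds $\delta t/2$ for all $a'\in\mathcal B_{\delta t/4}(a)$. Thus

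$$\int_0^1|D_Lf-A|^2(y+a'+\tau\pi_Lh)\,d\tau\ge\delta^2/4$$

for $\lambda_L$-almost every such point $y+a'$. Integrate over these points, using the invariance of $\lambda_L$ along $W(L)^\perp$ and the doubling property.

By (12) and the Lebesgue differentiation theorem, $(y,L,D_Lf(y))\in\mathcal Z$ for $\lambda_L$-almost all $y\in\Omega$.

*Step 3. Maximization.* Fix a small $\varepsilon>0$ and a large $K$, and put

$$H_0(x,L,A)=(\hat L,A)+\varepsilon|A|^2-K|L-L_0|^2.$$

Let $\delta_i=2^{-i}$, and let $C_0$ be a common constant in the weak type maximal inequality for the measures $\lambda_L$. Choose $0<\sigma_i\le\delta_i^2$ with

$$\sum_i\sigma_i\big(1+C_0/\kappa(\delta_i)\big)\le\varepsilon/2.\tag{13}$$

Let $d_E\le1$ be a complete metric inducing the topology of $E\cap\Omega$.

Choose successively $z_i=(x_i,L_i,A_i)\in\mathcal Z$ with $H_{i-1}(z_i)\ge\sup_{\mathcal Z}H_{i-1}-\varepsilon_i$ and, for $i>1$, with $H_{i-1}(z_i)\ge H_{i-1}(z_{i-1})$. Choose $t_i$ such that $\omega_t(z_i)\le\delta_i$ for $t\le t_i$, and define

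$$p_i(x)=\min\Big\{1,\Big(\delta_i^{-1}\sup_{t\le t_i}\omega_t(x,L_i,A_i)-3\Big)_+\Big\},$$

$$q_i=p_i(x)+d_E(x,x_i)+|L-L_i|^2+|A-A_i|^2,\qquad H_i=H_{i-1}-\sigma_iq_i.$$

The functions $q_i$ are lower semicontinuous and $q_i(z_i)=0$. For $j\ge i$ we have $H_i(z_j)\ge H_j(z_j)\ge H_i(z_i)$, so $\sigma_iq_i(z_j)\le\varepsilon_i$. If the $\varepsilon_i$ are small enough, then $z_j$ converges to a triple $z=(x,L,A)$ with

$$p_i(x)<1,\qquad|\pi_L-\pi_{L_i}|+|A-A_i|\le\delta_i.\tag{14}$$

By (11) and (14), $z\in\mathcal Z$. Moreover $H_i(z)\ge\sup H_{i-1}-\varepsilon_i$. So $z$ maximizes $H=\lim H_i$ on $\mathcal Z$. Write

$$H=\Psi(L,A)-\sum_i\sigma_i\big(p_i(x)+d_E(x,x_i)\big).$$

As a function of $A$, $\Psi$ is the sum of an affine function and $\varepsilon'|A|^2$, where $\varepsilon'=\varepsilon-\sum\sigma_i\ge\varepsilon/2$. Since $\mathcal Z$ contains a triple with second entry $L_0$, we have $K|L-L_0|^2\le C$. For large $K$, the point $L$ is therefore interior to $\mathcal U$.

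*Step 4. Comparison.* Let $g$ be a locally uniform limit of $(f(x+s_j\cdot)-f(x))/s_j$, where $s_j\to+0$. By weak* convergence, $Dg\in\mathcal V$ almost everywhere. Take any value $B=Dg(a)\in\mathcal V$ at a point of differentiability. Since $z\in\mathcal Z$, we have $B\pi_L=A$. We claim that

$$\Psi(L',B\pi_{L'})\le\Psi(L,B\pi_L)+C|L'-L|^2\qquad(L'\in\mathcal U).\tag{15}$$

By continuity we may assume that $L'\in\mathcal L$ and $L'\ne L$. Put $A'=B\pi_{L'}$. Then $|\pi_{L'}-\pi_L|+|A'-A|\le C_1|L'-L|$. Let $I$ be the finite set of indices with $\delta_i\ge C_1|L'-L|$. We have $\sum_{i\notin I}\sigma_i\le C|L'-L|^2$.

Fix a small $\eta>0$. Take a small cube $Q^*$ centered at $a$, parallel to the coordinate axes of $\lambda_{L'}$. For large $j$, on the cube $Q=x+s_jQ^*\subset\Omega$, of side $\ell$, the map $f$ is within $\eta\ell$ of an affine map with linear part $B$.

Let $\mathbb E$ denote the mean over $Q$ with respect to $\lambda_{L'}$, and put $S=\mathbb E|D_{L'}f-A'|^2$. Integration along the Lebesgue coordinates gives $|\mathbb ED_{L'}f-A'|\le C\eta$. Hence

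$$\mathbb E\Psi(L',D_{L'}f)\ge\Psi(L',A')+\varepsilon S/2-C\eta.\tag{16}$$

Next we estimate $p_i(y)$ for $i\in I$ and $y\in Q$. Discard the points within $3\sqrt\eta\,\ell$ of $\partial Q$. Since $\nu$ is doubling on the line, their relative measure is at most some $b(\eta)$, independent of $Q$, with $b(\eta)\to0$ as $\eta\to0$. Consider three ranges of scales.

- Let $t\le\sqrt\eta\,\ell$. By (12) and the maximal inequality, $\omega_t(y,L',A')\le\delta_i$ for all these $t$, outside a set of relative measure $C_0S/\kappa(\delta_i)$. Then $\omega_t(y,L_i,A_i)\le3\delta_i$ by (11) and (14).
- Let $\sqrt\eta\,\ell\le t\le t_*$. We have $|y-x|+t\le\Lambda t$ with $\Lambda$ independent of $j$. Thus $\omega_t(y,L,A)\le\Lambda\omega_{\Lambda t}(z)\le\delta_i$ for a suitable $t_*>0$ independent of $j$. Again $\omega_t(y,L_i,A_i)\le3\delta_i$.
- Let $t\ge t_*$. By (11), $\omega_t(y,L_i,A_i)\le\omega_t(x,L_i,A_i)+o(1)$ uniformly as $j\to\infty$.

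It follows that

$$\mathbb Ep_i\le p_i(x)+C_0S/\kappa(\delta_i)+b(\eta)+o(1)\qquad(i\in I).$$

Average the inequality $H(y,L',D_{L'}f(y))\le H(z)$ over $Q$. By (13), the terms containing $S$ are absorbed by the term $\varepsilon S/2$ in (16). Letting $j\to\infty$ and then $\eta\to0$ proves (15).

*Step 5. Conclusion.* By (15), the gradient of $L'\mapsto\Psi(L',B\pi_{L'})$ vanishes at $L$. In view of (10), this means that

$$B+\varepsilon'\nabla_L|B\pi_L|^2+2\nabla_L\Big(\sum_i\sigma_iA_i,\ B\pi_L\Big)=B_0,$$

where $B_0$ does not depend on $B$ or on $g$. On the ball $|B|\le\sqrt n$, the second and third terms are $C\varepsilon$-Lipschitz in $B$, with $C$ depending only on the map $L\mapsto\pi_L$. For small $\varepsilon$ the equation has at most one solution in this ball. So all limits $g$ equal the same linear map, and $f$ is differentiable at $x\in E\cap\Omega$. □

## 7. Some consequences for convex sets

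We first justify (1). The bundle projection in Section 6, with $k$ in place of $r$, is somewhere a submersion if and only if its complexification is. Thus $r(n,m,d)\ge k$ exactly when $m$ generic complex forms of degree $d$ vanish on a common $k$-dimensional subspace of $\mathbb C^n$. For $d\ge2$ and $k\ge1$, this is equivalent to (1) by a theorem of Debarre and Manivel [5, Théorème 2.1].

For $d=2$ and $m\ge2$, the first inequality in (1) reads $k\le(2n-m)/(m+2)$, and it implies the second. Therefore

$$n-r(n,m,2)=\min\Big\{n,\Big\lceil\frac{m(n+1)}{m+2}\Big\rceil\Big\}.\tag{17}$$

**Proof of Corollary 1.5.** The number in the statement is (17) with $n-1$ in place of $n$.

For strongly convex sets $\mathcal M_i$, the functions $u_i(x)=s((x,1),\mathcal M_i)$ have locally Lipschitz gradients on $\mathbb R^{n-1}$, and

$$\mathcal M_i((x,1))=\big(\nabla u_i(x),\ u_i(x)-(x,\nabla u_i(x))\big).$$

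Multiply $u$ by a cutoff, apply Theorem 1.4 (1), and project $E\times\{1\}$ radially to the sphere. This gives the upper bound.

Conversely, let $E$ be a set of unit vectors of smaller dimension. Project it radially to the boundary of $[-1,1]^n$. On each facet, run the construction of Section 5 with the open facet as the only initial cube. The resulting map vanishes outside the facet. Its restriction to the closed facet has no second order expansion at any projected point, including those on the boundary.

Extend these maps by positive homogeneity and add them. We obtain homogeneous functions $u_1,\dots,u_m$ whose gradients are Lipschitz on the sphere. Their Hessians annihilate $p$ and are bounded by $C/|p|$. So for large $R$ the functions $R|p|+u_i(p)$ are convex. By Proposition 1.1 they are supporting functions of strongly convex sets. The supporting elements of these sets have no common point of differentiability in $E$. □

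**Example 7.1.** For two strongly convex sets the critical dimension is $\lceil n/2\rceil$. Thus for $n\ge4$ there is one set of directions of spherical measure zero in which any two strongly convex sets have a common direction of curvature. For $m\ge n-1$ sets, with $m\geq 2$, no set of dimension less than $n-1$ suffices.

**Example 7.2.** The nearest point map of a convex compact set $\mathcal M$ is the Lipschitz gradient of $(|x|^2-\varrho_{\mathcal M}^2(x))/2$. So for $m\ge2$ there is a fixed set, of dimension arbitrarily close to (17), in which the nearest point maps of any $m$ convex compact sets have a dense set of common points of differentiability. We do not claim that (17) is optimal for this smaller class of maps.

**Example 7.3.** For $m=1$ and $d=3$, formula (1) gives the critical dimension $2$ both in $\mathbb R^3$ and in $\mathbb R^4$. The reason is that a general plane cubic contains no line, whereas a cubic surface does.
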